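# Optimal Certificates in the Search for Less Discriminatory Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that uses a predictive model in lending, hiring or housing may have to show that it looked hard enough for a less discriminatory one. Hays, Laufer, Barocas and Raghavan proposed retraining until, with probability $1-\delta$, one more model is expected to reduce disparate impact by at most $\gamma$. If the lowest attainable disparity is $a>0$, their distribution-free rule trains at least $(1-o(1))(a/\gamma)\log(1/\gamma)$ models as $\gamma\to0$.

We give a rule that has the same guarantee, never stops later, and trains $(1+o(1))(a/\gamma)\log(1/\delta)$ models in expectation. This is optimal for every such distribution, including the constant. We show that the marginal gain has an anytime-valid bound of order $1/t$, with no iterated logarithm. We also replace the earlier theorem's assumption on selection effects by an explicit margin for evaluation error. Finally, for atomless distributions satisfying a tail condition from the earlier work, a second rule stops within a factor $O(\log(1/\delta))$ of a trainer who knows the distribution. That factor is optimal.

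## 1 Introduction

Disparate impact doctrine asks whether a firm could have met its goals by less discriminatory means. Black et al. (2024) argue that firms using predictive models should therefore search for less discriminatory algorithms (LDAs). One way to search is to retrain, since equally accurate models can treat protected groups differently (Black et al., 2022). The firm then needs a defensible point at which to stop.

Hays et al. (2025), henceforth HLBR, formalize this question. Their main result, HLBR Theorem 3.5, certifies that the expected gain from another model is below its cost. They factor the gain into the probability of an improvement and its expected size, and bound the probability at all times $t$ by a sequence of order $(\log t)/t$. They also show that $(\log\log t)/t$ is the best possible order for this probability.

Three questions remain. Is a logarithmic loss necessary for the gain itself? Can their assumption on selection effects be dropped? (They attribute miscoverage as high as $0.484$, against a target of $0.05$, to its failure.) And can a certified search be nearly as short as a fully informed one?

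**Our contributions.** We answer all three.

1. Algorithm 1 gives the HLBR guarantee and never stops later (Theorem 3.6). Its expected length matches a lower bound for all valid rules, distribution by distribution (Theorem 3.4).
2. For $\delta\le1/e$, the best constant bound on the gain at a fixed time, $1-\delta^{1/t}$, holds at all times simultaneously. The threshold $1/e$ is sharp. We also find the optimal refinement in terms of the best loss seen so far (Lemma 3.1 and Proposition 3.2).
3. Valid certificates exist with no assumption on selection effects, even when all train/test splits come from one dataset (Theorem 3.7).
4. Under HLBR's tail condition, Algorithm 2 is within the optimal factor $\Theta(\log(1/\delta))$ of the full-information rule on atomless distributions (Theorem 3.9). For uniformly distributed losses, this reduces the number of models from order $\gamma^{-1}\log(1/\gamma)$ to order $\gamma^{-1/2}$.

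**Related work.** The model and the form of the certificate are due to HLBR, whose guarantees are the strongest we know for this problem. The full-information rule is classical (Weitzman, 1979). For unknown distributions, Martinsek (1984), Schlag and Zapechelnyuk (2021) and Kalayci et al. (2025) study the payoff of a search. Shorvon et al. (2026) give stopping certificates for finding a mode by sampling.

Several of our tools have precedents. The quantity $1-\delta^{1/t}$ is the tolerance limit of Wilks (1941). Bates et al. (2021) use monotonicity to apply a pointwise confidence bound at a data-dependent threshold, as we do in Proposition 3.3(b). Like HLBR, we use the method of mixtures (Robbins, 1970) on martingales for the running minimum (Robbins and Siegmund, 1972). The new step is to mix over loss values, where HLBR mix over quantile levels, and then apply Jensen's inequality. Algorithm 2 uses a statistic of the type studied by Hill (1975) and Weissman (1978). Its analysis uses a comparison with the exponential law from reliability theory (Marshall and Proschan, 1972).

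**Organization of the paper.** Section 2 fixes the setting, and Section 3 states the algorithms and results. Section 4 gives a numerical comparison, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Setting and model

**Data and model distribution.** A firm holds an iid dataset $D$ and repeatedly runs a randomized training procedure. Model $t$ has an unobserved population loss $Q_t$ and an observed test loss $\hat Q_t$. Given $D$, the pairs $(Q_t,\hat Q_t)\in[0,1]^2$ are iid. Let $\hat P_0$ be the law of $\hat Q_t$. Probabilities are conditional on $D$ unless stated otherwise.

After $t$ rounds the firm keeps the earliest model $i_t$ with the lowest test loss. Write $U_t=Q_{i_t}$ and $\hat U_t=\hat Q_{i_t}$.

**Marginal gains.** For a law $\mathcal P$ on $[0,1]$ with distribution function $F$, let $X,X_1,X_2,\dots$ be iid draws and $Y_t=\min_{s\le t}X_s$. Define
$$
p(u)=\Pr(X<u),\qquad g(u)=\mathbb E(u-X)_+=\int_0^uF(x)\,dx,\qquad \mu(u)=\frac{g(u)}{p(u)},
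$$
with $\mu(u)=0$ if $p(u)=0$. The function $\mu$ is the *conditional expected improvement* (CEI). A *CEI bound* is a function $\bar\mu:[0,1]\to[0,1]$ with $\bar\mu\ge\mu$. The *universal* bound $\bar\mu(u)=u$ works for every law.

For test losses we use this notation with $\mathcal P=\hat P_0$. Let $m(x)=\mathbb E[Q_1\mid\hat Q_1=x]$ and
$$
G(x)=\mathbb E\big[(m(x)-m(\hat Q_1))\,\mathbb I\{\hat Q_1<x\}\big].
$$
Given all the test losses, $U_t$ has mean $m(\hat U_t)$. Hence $\mathbb E[U_t-U_{t+1}\mid\hat Q_1,\dots,\hat Q_t]=G(\hat U_t)$. So $G$ is the true marginal gain and $g$ is the apparent one.

**Certifying a sufficient search.** Fix $\gamma,\delta\in(0,1)$. For a finite stopping time $\tau$ of the test losses, $\mathbb E[U_\tau-U_{\tau+1}\mid\hat U_\tau]=G(\hat U_\tau)$. The HLBR requirement is thus
$$
\Pr\big(G(\hat U_\tau)\le\gamma\big)\ge1-\delta. \tag{1}
$$

Their rule stops at $\tau^{\rm H}=\min\{t:\bar\mu(Y_t)\bar p_t(\delta)<\gamma\}$, where
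$$
\bar p_1(\delta)=1-e^{-1/\delta},\qquad \bar p_t(\delta)=1-\Big(1+\frac{t-1}{\delta}\Big)^{-1/(t-1)}\quad(t\ge2).
$$
HLBR Lemma 3.2 states that, for every law,
$$
\Pr\big(\exists t:\ p(Y_t)>\bar p_t(\delta)\big)\le\delta. \tag{2}
$$

## 3 Optimal Stopping for Repeated Model Retraining

We begin with a known law, then an unknown law observed exactly, and then noisy evaluations. The last subsection learns the CEI from the data. Throughout, write
$$
r_t(\delta)=1-\delta^{1/t}\le\frac{\log(1/\delta)}t,\qquad T(a)=\frac{\log\delta}{\log(1-\gamma/a)}\le\frac{a\log(1/\delta)}{\gamma}\quad(a>\gamma).
$$

### 3.1 The full-information regime

Let $u^*=\max\{u\in[0,1]:g(u)\le\gamma\}$ and $\theta=F(u^*)$. Since $g(u)\le u$, we have $u^*\ge\gamma$. If $u^*<1$, then $g(u^*)=\gamma$. In all cases $\theta>0$.

A trainer who knows $\mathcal P$ stops at $\tau^*=\min\{t:Y_t\le u^*\}$, and $\mathbb E\tau^*=1/\theta$.

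### 3.2 The infinite-data regime

Now suppose that losses are observed exactly but their law is unknown.

**Bounding $g$ directly.** The iterated logarithm that is unavoidable for $p(Y_t)$ can be avoided for $g(Y_t)$. Define
$$
b_t(u)=u\big(1-(\delta u)^{1/t}\big)\le\frac ut\log\frac1{\delta u}.
$$

**Lemma 3.1.** *For every law on $[0,1]$, with probability at least $1-\delta$, for all $t\ge1$ and all $0\le x<Y_t$,*
$$
g(Y_t)\le\big(\mu(x)+Y_t-x\big)\Big(1-\big(\delta(Y_t-x)\big)^{1/t}\Big). \tag{3}
$$
*On this event, $g(Y_t)\le b_t(Y_t)$ for all $t$. If $\delta\le1/e$, each $b_t$ is nondecreasing, and so*
$$
\Pr\big(\exists t:\ g(Y_t)>1-\delta^{1/t}\big)\le\delta. \tag{4}
$$

Any CEI bound can be substituted for $\mu$ in (3). The certificate $b_t(u)$ is at most HLBR's $u\,\bar p_t(\delta)$ whenever $t\ge1+1/u$. For fixed $u>0$, their ratio tends to zero.

Even at a single time $t$, no constant below $r_t(\delta)$ would work in (4). Indeed, a law with mass $\eta<r_t(\delta)$ at $0$ and the rest at $1$ has $g(1)=\eta$ and $\Pr(Y_t=1)>\delta$. The dependence of $b_t$ on $u$ is also sharp.

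**Proposition 3.2.** *Suppose that functions $\tilde b_t$ satisfy $\Pr(\exists t:g(Y_t)>\tilde b_t(Y_t))\le\delta$ for every law, and that $\tilde b_t(1)\le r_t(\delta)$ for every $t$. Then for all $u\in(0,1)$,*
$$
\liminf_{t\to\infty}t\,\tilde b_t(u)\ge u\log\frac1{\delta u}=\lim_{t\to\infty}t\,b_t(u).
$$
*Moreover, (4) holds for every law if and only if $\delta\le1/e$.*

**Stopping at a given threshold.** When $\gamma$ is fixed in advance, the term $\log(1/u)$ can be dropped too.

> **Algorithm 1: LDA search with the tolerance-limit rule**
>
> **Input:** $\gamma$, $\delta$, and a nondecreasing $\bar\mu:[0,1]\to[0,1]$, by default $\bar\mu(u)=u$.
>
> For $t=1,2,\dots$:
> 1. Draw $X_t$ and update $Y_t$.
> 2. If $\bar\mu(Y_t)\,r_t(\delta)\le\gamma$, stop and return the best model.

All four CEI bounds in HLBR's Table 1 are nondecreasing.

**Proposition 3.3.** *For every law, the stopping time $\tau$ of Algorithm 1 has the following properties.*

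*(a) On every sample path, $\tau\le\min\{\tau^{\rm H},\lceil T(1)\rceil\}$, where $\tau^{\rm H}$ uses the same inputs.*

*(b) With probability at least $1-\delta$, $\bar\mu(Y_t)p(Y_t)\le\gamma$ for all $t\ge\tau$.*

*(c) If $\bar\mu(u)=u$, then with probability at least $1-\delta$, $g(Y_t)\le\min\{\gamma,b_t(Y_t)\}$ for all $t\ge\tau$.*

By (c), a firm that continues past $\tau$ keeps an anytime-valid certificate at no extra cost in failure probability.

**Optimality.** Call a possibly randomized stopping rule $\tau'$ *valid* if $\Pr(\tau'<\infty,\ g(Y_{\tau'})>\gamma)\le\delta$ for every law on $[0,1]$. Let $\tau_\alpha$ be the stopping time of Algorithm 1 with the universal bound and failure probability $\alpha$.

**Theorem 3.4.** *Let $\tau'$ be valid. Fix any law, and let $a$ be the minimum of its support.*

*(a) For all $t$ and $\alpha\in(\delta,1)$, $\Pr(\tau'\le t<\tau_\alpha)\le\delta/\alpha$.*

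*(b) If $a>\gamma$, then $\mathbb E\tau'\ge T(a)$. For the point mass at $a$, $\tau_\delta=\lceil T(a)\rceil$.*

*(c) If $a>0$, then as $\gamma\to0$ with $\delta$ fixed,*
$$
\mathbb E\tau_\delta\sim T(a)\sim\frac a\gamma\log\frac1\delta,
$$
*whereas $\tau^{\rm H}\ge(1-o(1))\frac a\gamma\log\frac1\gamma$ almost surely under the universal bound.*

Part (a) covers every law and every $\gamma$: for $1<K<1/\delta$, it gives $\Pr(\tau'\le t)\le\Pr(\tau_{K\delta}\le t)+1/K$. In (c), using the sharper sequence of HLBR Theorem C.1 would still leave their rule with a factor $\log\log(1/\gamma)$.

### 3.3 The finite-data regime

HLBR pass from apparent to true gains by assuming that the selection effect does not decrease.

**Assumption 3.5.** For all $t$, $\mathbb E[U_t-\hat U_t\mid\hat U_t]\le\mathbb E[U_{t+1}-\hat U_{t+1}\mid\hat U_t]$. Equivalently, $G\le g$ almost everywhere under $\hat P_0$.

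The display in HLBR Assumption 3.4 has the opposite sign. Their prose and their proof call for the sign above, so we compare with this corrected version. To see that the correction is needed, take $\gamma<1/2$ and let $(Q,\hat Q)$ equal $(0,0)$ with probability $2\gamma$ and $(1,\gamma/2)$ otherwise. Then $G\ge g$ on the support, and their rule stops at $t=1$ under the universal bound. Yet $G(\hat U_1)=2\gamma$ with probability $1-2\gamma$.

Our main theorem needs only a consequence of Assumption 3.5.

**Theorem 3.6.** *Let $\bar\mu$ be nondecreasing, and suppose that*
$$
G(x)\le\bar\mu(x)p(x)\quad\text{for }\hat P_0\text{-almost every }x. \tag{5}
$$
*Then Algorithm 1, run on the test losses, stops at a time $\tau\le\min\{\tau^{\rm H},\lceil T(1)\rceil\}$ such that*
$$
\Pr\big(G(\hat U_t)\le\gamma\text{ for all }t\ge\tau\big)\ge1-\delta. \tag{6}
$$

*(a) Under Assumption 3.5, (5) holds for every CEI bound for $\hat P_0$. With the universal bound, $\gamma$ in (6) can be replaced by $\min\{\gamma,b_t(\hat U_t)\}$.*

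*(b) With no assumption, (5) holds for $\bar\mu\equiv1$. Conversely, any rule that satisfies (1) for every joint law of $(Q,\hat Q)$ has expected length at least $T(1)$ whenever $\hat P_0(\{0\})=0$.*

Exact evaluation satisfies Assumption 3.5. The lower bounds of Theorem 3.4 therefore apply to every rule that achieves (1) under that assumption alone.

Part (b) shows that low test losses cannot shorten the search if they may be unrelated to true losses. But held-out evaluation does relate the two. Suppose each model is scored by averaging a loss with range of length $w$ over $n_0$ points. Suppose also that their indices are chosen independently of $D$, and that these points play no part in producing that model. Hoeffding's lemma (Hoeffding, 1963) then gives, with $\sigma=w/(2\sqrt{n_0})$,
$$
\mathbb E\,e^{s|Q_1-\hat Q_1|}\le2e^{s^2\sigma^2/2}\qquad(s>0), \tag{7}
$$
where the expectation includes $D$. Clipping test losses to $[0,1]$ preserves (7). The splits for different models may overlap.

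**Theorem 3.7.** *Suppose (7) holds, and let $\beta\in(0,1)$. The probabilities below include the draw of $D$.*

*(a) Let $\varepsilon=\sigma\sqrt{2\log(2\lceil T(1)\rceil/\beta)}$. Algorithm 1 with $\bar\mu(u)=\min\{1,u+\varepsilon\}$ satisfies $G(\hat U_\tau)\le\gamma$ with probability at least $1-\delta-\beta$.*

*(b) Let $\delta\le1/e$ and $\varepsilon_t=\sigma\sqrt{2\log(2t(t+1)/\beta)}$. With probability at least $1-\delta-2\beta$, for all $t$,*
$$
G(\hat U_t)\le b_t\big(\min\{1,\hat U_t+\varepsilon_t\}\big)+2\varepsilon_t\,\bar p_t(\beta).
$$

Neither part restricts selection effects. The rule in (a) has stopped once $t\ge(\hat U_t+\varepsilon)\log(1/\delta)/\gamma$. In (b), the slower sequence $\bar p_t$ multiplies only the evaluation error.

### 3.4 Data-driven stopping near the full-information time

By Theorem 3.4, distribution-free rules need order $1/\gamma$ models when $a>0$, although $\mathbb E\tau^*$ can be much smaller. A tail condition closes this gap. Let $x_{1/2}=\min\{x:F(x)\ge1/2\}$.

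**Assumption 3.8.** For support points $x'\le x\le x_{1/2}$ of $\hat P_0$, we have $\mu(x')\le\mu(x)$.

This is HLBR Assumption 3.6 with the median included. Their data-driven algorithm estimates the CEI at a quantile chosen at the outset. Ours uses a fixed number of the best models, so the estimate moves into the tail as the search proceeds.

> **Algorithm 2: LDA search with a moving CEI estimate**
>
> **Input:** $\gamma$ and $\delta$. Set $k=\lceil4\log(4/\delta)\rceil$.
>
> For $t=1,2,\dots$, draw $X_t$, sort the observations as $X_{(1)}\le\dots\le X_{(t)}$, and stop if either condition holds:
>
> (i) $Y_t\,r_t(\delta/4)\le\gamma$;
>
> (ii) $t\ge4k$, $X_{(k)}<X_{(k+1)}$, and $\sum_{j=1}^k(X_{(k+1)}-X_{(j)})\le\gamma t$.

**Theorem 3.9.** *Run Algorithm 2 on the test losses, and let $\tau^*$ be the full-information time for $\hat P_0$.*

*(a) Under Assumptions 3.5 and 3.8, its stopping time $\tau$ satisfies (6).*

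*(b) If $\hat P_0$ is atomless and satisfies Assumption 3.8, then*
$$
\mathbb E\tau\le3(k+1)\max\{\mathbb E\tau^*,2\}.
$$

*(c) Let $\gamma\le1/16$. Suppose $\tau'$ satisfies (1) under exact evaluation for all atomless laws obeying Assumption 3.8. Then on the uniform law on $[1/2,1]$,*
$$
\mathbb E\tau'\ge\tfrac12\log(1/\delta)\,\mathbb E\tau^*.
$$

For the law in (c) and fixed $\delta$, Algorithm 2 trains $O(\gamma^{-1/2})$ models in expectation. HLBR's data-driven algorithm multiplies $\bar p_t$ by an upper confidence bound on a positive quantity that does not depend on $\gamma$. Whenever that bound holds, it trains $\Omega(\gamma^{-1}\log(1/\gamma))$ models.

## 4 Numerical Comparison

The table evaluates the two stopping formulas with the universal bound and $\delta=0.05$, when the best observed disparity is $0.1$.

| $\gamma$ | HLBR rule | Algorithm 1 | Lower bound $T(0.1)$ |
|---|---|---|---|
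| $10^{-3}$ | 985 | 299 | 298.07 |
| $10^{-4}$ | about 12,400 | 2,995 | 2,994.2 |
| $10^{-5}$ | about 149,000 | 29,956 | 29,955.8 |

At these thresholds, Algorithm 1 obtains the same certificate with roughly a third to a fifth as many models. We have not run experiments on real datasets.

## 5 Discussion

Under exact evaluation or Assumption 3.5, these results determine the leading-order cost of a distribution-free certificate when $a>0$. Under the tail condition, they determine the worst-case overhead relative to full information up to a constant.

There are limits. Algorithm 1 needs a nondecreasing $\bar\mu$, so other CEI bounds must be used through (3) or replaced by their running supremum. Theorem 3.7 averages over the dataset, and we do not claim that its margin is optimal. The constants in Algorithm 2 are not optimized. Finally, as in HLBR, each certificate concerns one fixed training procedure.

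## A Deferred proofs

### A.1 Deferred proofs for Section 3.2

We use Ville's inequality (Ville, 1939): a nonnegative martingale $M_t$ with mean at most one satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$.

**Proof of Lemma 3.1.** Put $\xi_t(x)=\mathbb I\{Y_t>x\}(1-F(x))^{-t}$ if $F(x)<1$, and $\xi_t(x)=0$ otherwise. In the first case, $\xi_t(x)$ is a product of $t$ independent nonnegative factors with mean one. By Tonelli's theorem, for any fixed $c\in(0,1]$,
$$
M_t=\frac1c\int_0^c\xi_t(x)\,dx
$$
is a nonnegative martingale with mean at most one.

Let $\mathcal E_c$ be the event that $M_t<1/\delta$ for all $t$ and that $F<1$ on $[0,X_1)$. The second condition holds almost surely, so $\Pr(\mathcal E_c)\ge1-\delta$.

On $\mathcal E_c$, take $0\le x<y\le\min\{Y_t,c\}$, and let $\bar F$ be the average of $F$ over $[x,y]$. Since $z\mapsto(1-z)^{-t}$ is convex, Jensen's inequality gives
$$
(y-x)(1-\bar F)^{-t}\le\int_x^y(1-F(z))^{-t}\,dz\le cM_t<\frac c\delta.
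$$
Rearranging,
$$
\frac{g(y)-g(x)}{y-x}=\bar F<1-\Big(\frac{\delta(y-x)}c\Big)^{1/t}. \tag{8}
$$

Take $c=1$ and $y=Y_t$. Since $p(x)\le F(x)\le\bar F$,
$$
g(Y_t)=\mu(x)p(x)+(Y_t-x)\bar F\le(\mu(x)+Y_t-x)\bar F,
$$
which proves (3). Setting $x=0$ gives $g(Y_t)\le b_t(Y_t)$. This inequality is trivial when $Y_t=0$.

Finally, $b_t'(u)=1-(1+1/t)(\delta u)^{1/t}$. If $\delta\le1/e$, this is at least $1-(1+1/t)e^{-1/t}\ge0$ on $[0,1]$. Hence $b_t(Y_t)\le b_t(1)=r_t(\delta)$. ∎

**Proof of Proposition 3.2.** Fix $t$ and $u\in(0,1)$, and set
$$
s=\Big\lfloor\frac{t\log\delta}{\log(\delta u)}\Big\rfloor+1,\qquad z=\delta^{1/s}.
$$
Then $s\le t$ and $\delta u<z^t\le\delta$. We claim that $\tilde b_t(u)\ge u(1-z)$.

Suppose not. Choose $v$ with $u<v<z^t/\delta$. For small $\eta>0$, consider the law with masses
$$
1-z-(1-v)\eta,\qquad \eta,\qquad z-v\eta
$$
at $0$, $u$ and $1$ respectively. It satisfies
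$$
g(1)=1-z+(v-u)\eta>\tilde b_s(1),\qquad g(u)=u\big(1-z-(1-v)\eta\big)>\tilde b_t(u).
$$

The bound therefore fails on two disjoint events. In the first, the first $s$ draws all equal $1$. In the second, exactly one of the first $s$ draws equals $u$, and the rest of the first $t$ draws equal $1$. Their total probability is
$$
(z-v\eta)^s+s\eta(z-v\eta)^{t-1}=\delta+\frac{s\eta}z(z^t-v\delta)+O(\eta^2).
$$
This exceeds $\delta$ for small $\eta$, a contradiction. The claim follows, and $t(1-z)\to\log(1/(\delta u))$ as $t\to\infty$ gives the stated limit inferior.

If (4) held for every law with some $\delta>1/e$, we could take $\tilde b_t\equiv r_t(\delta)$ and $u=1/(e\delta)$. With $L=\log(1/\delta)$, this would give $L\ge e^{L-1}$, which is false for $L\ne1$. ∎

**Proof of Proposition 3.3.** *(a)* We have $\delta\ge e^{-1/\delta}$, and for $t\ge2$,
$$
\delta^{1/t}\ge\delta^{1/(t-1)}\ge\big(1+(t-1)/\delta\big)^{-1/(t-1)}.
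$$
Thus $r_t(\delta)\le\bar p_t(\delta)$ for all $t$, so $\tau\le\tau^{\rm H}$. Also $r_t(\delta)\le\gamma$ once $t\ge T(1)$.

*(b)* The set $B=\{x\in[0,1]:\bar\mu(x)p(x)>\gamma\}$ is upward closed. It therefore suffices to show $\Pr(Y_\tau\in B)\le\delta$, and we may assume $B\neq\varnothing$.

Let $\eta=\Pr(X\notin B)$ and $\nu=\inf_B\bar\mu$. Choose a nonincreasing sequence $x_j\in B$ with $\bigcup_j[x_j,1]=B$. Then $p(x_j)\to\eta$ and $\bar\mu(x_j)\to\nu$, so $\nu\eta\ge\gamma>0$.

Let $n$ be the least positive integer with $(1-\eta)^n\le\delta$. If $Y_\tau\in B$, then $\nu\,r_\tau(\delta)\le\gamma\le\nu\eta$, which forces $\tau\ge n$. Hence $X_1,\dots,X_n$ all lie in $B$. This has probability $(1-\eta)^n\le\delta$.

*(c)* Work on $\mathcal E_c$ with $c=u^*$. If $Y_\tau>u^*$, then $g(u^*)=\gamma$, and (8) with $x=0$ and $y=u^*$ gives
$$
\gamma<u^*r_\tau(\delta)\le Y_\tau r_\tau(\delta)\le\gamma,
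$$
a contradiction. So for all $t\ge\tau$ we have $Y_t\le u^*$ and $g(Y_t)\le\gamma$. For such $t$ with $Y_t>0$, apply (8) with $x=0$ and $y=Y_t$. Since $c\le1$, it gives $g(Y_t)\le b_t(Y_t)$. ∎

The remaining lower bounds use a standard change of measure.

**Lemma A.1.** *Suppose $\mathcal P'\ge\lambda\mathcal P$ as measures, where $0<\lambda<1$. If an event $E$ is determined by the first $t$ draws and independent randomization, then $\Pr_{\mathcal P'}(E)\ge\lambda^t\Pr_{\mathcal P}(E)$. If $\mathcal P(B)=1$ and a stopping rule satisfies $\Pr_{\mathcal P'}(\tau'<\infty,\ Y_{\tau'}\in B)\le\delta$, then $\mathbb E_{\mathcal P}\tau'\ge\log\delta/\log\lambda$.*

*Proof.* The first claim follows by taking product measures. For the second, we may assume $\mathbb E_{\mathcal P}\tau'<\infty$. Summing the first claim over the events $\{\tau'=t,\ Y_t\in B\}$ gives $\delta\ge\mathbb E_{\mathcal P}\lambda^{\tau'}$. By Jensen's inequality, this is at least $\lambda^{\mathbb E_{\mathcal P}\tau'}$. ∎

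Write $\mathcal P_\eta$ for the law that draws $0$ with probability $\eta$ and otherwise draws from $\mathcal P$. Then $\mathcal P_\eta\ge(1-\eta)\mathcal P$, and its gain function satisfies $g_\eta(u)\ge\eta u$.

**Proof of Theorem 3.4.** *(a)* Take $\eta=r_t(\alpha)$ and $E=\{\tau'\le t<\tau_\alpha\}$. On $E$,
$$
g_\eta(Y_{\tau'})\ge\eta Y_{\tau'}\ge\eta Y_t>\gamma.
$$
Validity under $\mathcal P_\eta$ and Lemma A.1 give $\delta\ge\Pr_{\mathcal P_\eta}(E)\ge\alpha\Pr_{\mathcal P}(E)$.

*(b)* For $\gamma/a<\eta<1$, we have $g_\eta>\gamma$ on $B=[a,1]$. Apply Lemma A.1 and let $\eta\downarrow\gamma/a$. For the point mass, $a\,r_t(\delta)\le\gamma$ is equivalent to $t\ge T(a)$.

*(c)* For every fixed $s$,
$$
\tau_\delta\le\max\{s,\lceil Y_s\log(1/\delta)/\gamma\rceil\}.
$$
Hence $\limsup_{\gamma\to0}\gamma\,\mathbb E\tau_\delta\le\mathbb E[Y_s]\log(1/\delta)$, and $\mathbb EY_s\to a$ as $s\to\infty$. Since $\tau_\delta$ is valid by Proposition 3.3(c), part (b) gives the matching lower bound.

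At $t=\tau^{\rm H}$ we have $a\,\bar p_t(\delta)<\gamma$ almost surely. The sequence $\bar p_t(\delta)$ is positive and asymptotic to $(\log t)/t$. So $t\to\infty$ as $\gamma\to0$, and $t\ge(1-o(1))(a/\gamma)\log t$. In particular $t\ge a/\gamma$ for small $\gamma$. Substituting this into $\log t$ proves the claim. ∎

### A.2 Deferred proofs for Section 3.3

**Proof of Theorem 3.6.** Almost surely, (5) holds at every $\hat Q_t$, and hence at every $\hat U_t$. The bound on $\tau$ and (6) follow from Proposition 3.3(a) and (b).

*(a)* We have $G\le g=\mu p\le\bar\mu p$ almost everywhere. The refinement follows from $G\le g$ and Proposition 3.3(c).

*(b)* Since $0\le m\le1$,
$$
G(x)\le m(x)p(x)\le p(x). \tag{9}
$$
For the converse, let $\mathcal P=\hat P_0$ and $\gamma<\eta<1$. Consider the joint law with $\hat Q\sim\mathcal P_\eta$ and $Q=\mathbb I\{\hat Q>0\}$. It has $G(x)=\eta>\gamma$ on $B=(0,1]$. The rule sees only test losses, so Lemma A.1 gives expected length at least $\log\delta/\log(1-\eta)$ under $\mathcal P$. Let $\eta\downarrow\gamma$. ∎

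**Proof of Theorem 3.7.** Put $W_t=m(\hat Q_t)=\mathbb E[Q_t\mid\hat Q_t,D]$. By conditional Jensen, (7) also holds for $W_t-\hat Q_t$. Markov's inequality with the optimal $s$ gives
$$
\Pr(|W_t-\hat Q_t|>z)\le2e^{-z^2/(2\sigma^2)}\qquad(z>0). \tag{10}
$$

*(a)* By (10) and a union bound, with probability at least $1-\beta$ we have $W_t\le\hat Q_t+\varepsilon$ for all $t\le\lceil T(1)\rceil$. Since $\tau\le\lceil T(1)\rceil$, this implies $m(\hat U_\tau)\le\bar\mu(\hat U_\tau)$.

Proposition 3.3(b), applied conditionally on $D$, gives $\bar\mu(\hat U_\tau)p(\hat U_\tau)\le\gamma$ with probability at least $1-\delta$. On the intersection of these events, (9) gives $G(\hat U_\tau)\le\gamma$.

*(b)* Given $D$, the $W_t$ are iid in $[0,1]$. Let $g_W$ be their gain function and $V_t=\min_{s\le t}W_s$. Adding and subtracting $V_t$ in the definition of $G$ yields
$$
G(\hat U_t)\le\big(m(\hat U_t)-V_t\big)p(\hat U_t)+g_W(V_t). \tag{11}
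$$
Outside events of probability at most $\beta$, $\beta$ and $\delta$ respectively, the following hold for all $t$:

- $|W_t-\hat Q_t|\le\varepsilon_t$, by (10) and $\sum_t1/(t(t+1))=1$;
- $p(\hat U_t)\le\bar p_t(\beta)$, by (2);
- $g_W(V_t)\le b_t(V_t)$, by Lemma 3.1.

Since $\varepsilon_t$ is increasing, the first statement gives
$$
\hat U_t-\varepsilon_t\le V_t\le m(\hat U_t)\le\min\{1,\hat U_t+\varepsilon_t\}.
$$
Substitute into (11) and use the monotonicity of $b_t$. ∎

### A.3 Deferred proofs for Section 3.4

We first prove the exponential comparison in the form needed here, allowing atoms and gaps in the support.

**Lemma A.2.** *Under Assumption 3.8, let $x\le x_{1/2}$ be a support point. Then $\mu(y)\le\mu(x)$ for every $y\in[0,x]$. If $p(x)>0$ and $Z$ has the law of $x-X$ given $X<x$, then*
$$
\mathbb EZ=\mu(x),\qquad\operatorname{Var}Z\le\mu(x)^2,\qquad\mathbb Ee^{-sZ}\le\frac1{1+s\mu(x)}\quad(s>0).
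$$

*Proof.* Let $y'$ be the smallest support point with $y'\ge y$. Then $y'\le x$, $p(y')=p(y)$ and $g(y')\ge g(y)$. Hence $\mu(y)\le\mu(y')\le\mu(x)$.

Write $\nu=\mu(x)=\mathbb EZ$, and extend $p$ and $g$ by zero to negative arguments. For $z\ge0$,
$$
\int_z^\infty\Pr(Z>v)\,dv=\frac{g(x-z)}{p(x)}\le\nu\,\frac{p(x-z)}{p(x)}=\nu\Pr(Z>z).
$$
Integrating over $z$ gives $\mathbb EZ^2/2\le\nu^2$, which is the variance bound.

Integrating instead against $se^{-sz}\,dz$ gives $\nu-I\le s\nu I$, where $I=\int_0^\infty e^{-sz}\Pr(Z>z)\,dz$. Therefore $\mathbb Ee^{-sZ}=1-sI\le1/(1+s\nu)$. ∎

**Proof of Theorem 3.9.** For $t>k$, use the order statistics at time $t$ to define
$$
R_t=X_{(k+1)},\qquad S_t=\sum_{j=1}^k(R_t-X_{(j)}),\qquad H_t=\{X_{(k)}<R_t\}.
$$
Almost surely $R_t$ is a support point.

Given $H_t$ and $R_t=x$, the variable $S_t$ is a sum of $k$ independent copies of $x-X$ conditioned on $X<x$. To see this, partition $H_t$ according to the index set $J$ of the $k$ smallest draws, and condition on the draws outside $J$. Their minimum is $x$, and the only remaining condition is that $X_j<x$ for each $j\in J$.

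*(a)* Condition (i) ensures that $\tau$ is bounded. Since $G\le g$ almost everywhere and $g(Y_t)$ is nonincreasing, it suffices to show $\Pr(Y_\tau>u^*)\le\delta$. We may assume $u^*<1$, so that $\mu(u^*)=\gamma/p(u^*)\ge\gamma/\theta$.

Define
$$
A_t=H_t\cap\{u^*<R_t\le x_{1/2},\ S_t\le\gamma t\},
$$
with $A_t=\varnothing$ for $t\le k$. When $u^*<R_t\le x_{1/2}$, Lemma A.2 gives $\mu(R_t)\ge\gamma/\theta$. Its Laplace transform bound with $s=k/(\gamma t)$ then yields
$$
\Pr(A_t\mid R_t)\le e^{s\gamma t}(1+s\gamma/\theta)^{-k}\le(e\theta t/k)^k. \tag{12}
$$

If $A_t$ occurs and $X_{t+1}\ge R_t$, the $k+1$ smallest values do not change, so $A_{t+1}$ occurs. Thus for every $n$,
$$
\bigcup_{t\le n}A_t\subseteq A_n\cup\bigcup_{k<t<n}\big(A_t\cap\{X_{t+1}<R_t\}\big).
$$
By exchangeability, $\mathbb E\,p(R_t)=\Pr(X_{t+1}<R_t)\le(k+1)/(t+1)$. Together with (12), this gives
$$
\Pr(A_t,\ X_{t+1}<R_t)=\mathbb E[\mathbb I_{A_t}\,p(R_t)]\le\Big(\frac{e\theta t}k\Big)^k\frac{k+1}{t+1}.
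$$
Since $\sum_{t<n}t^{k-1}\le n^k/k$,
$$
\Pr\Big(\bigcup_{t\le n}A_t\Big)\le\Big(1+\frac{k+1}k\Big)\Big(\frac{e\theta n}k\Big)^k\le3\Big(\frac{e\theta n}k\Big)^k. \tag{13}
$$

Take $n=\lfloor k/(4\theta)\rfloor$ and $\alpha=e^{-k/4}\le\delta/4$. Since $R_t$ is nonincreasing, $Y_\tau>u^*$ implies one of four events.

1. The algorithm stops by (i) with $Y_\tau>u^*$. By Proposition 3.3(c), this has probability at most $\delta/4$.
2. $Y_{n+1}>u^*$. This has probability $(1-\theta)^{n+1}\le\alpha$.
3. $R_{4k}>x_{1/2}$. Then at most $k$ of the first $4k$ draws lie at or below the median. By Hoeffding's inequality, this has probability at most $e^{-k/2}=\alpha^2$.
4. Some $A_t$ with $t\le n$ occurs. By (13), this has probability at most $3(e/4)^k\le3\alpha^{3/2}$, since $\log4-1>3/8$.

As $\alpha<1/4$, the total is at most $\delta/4+\alpha(1+1/4+3/2)<\delta$.

*(b)* Let $q=\min\{\theta,1/2\}$ and $v=\min\{x:F(x)\ge q\}$. Then $v$ is a support point and $v\le\min\{u^*,x_{1/2}\}$. Since the law is atomless, $H_t$ holds almost surely and $p(v)=q$. Hence $\mu(v)\le\gamma/q$.

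Let $t\ge t_1=\lceil2k/q\rceil$, and note that $t_1\ge4k$. Then $\tau>t$ implies $S_t>\gamma t$. Given $R_t=x\le v$, Lemma A.2 shows that $S_t$ has mean at most $k\gamma/q$ and variance at most $k(\gamma/q)^2$. By Chebyshev's inequality,
$$
\Pr(\tau>t)\le\Pr(R_t>v)+\frac k{(qt-k)^2}.
$$

Sum over $t\ge t_1$. The first terms total at most $(k+1)/q$, the mean waiting time for $k+1$ draws in $[0,v]$. The second terms total at most
$$
\frac1k+\int_{2k/q}^\infty\frac{k\,dt}{(qt-k)^2}=\frac1k+\frac1q.
$$
Using $1+1/k\le2\le1/q$, we conclude that
$$
\mathbb E\tau\le\frac{2k}q+1+\frac{k+1}q+\frac1k+\frac1q\le\frac{3(k+1)}q=3(k+1)\max\{\mathbb E\tau^*,2\}.
$$

*(c)* For $\mathcal P$ uniform on $[1/2,1]$, we have $g(u)=(u-1/2)^2$ on the support. Thus $\theta=2\sqrt\gamma$ and $\mathbb E\tau^*=1/(2\sqrt\gamma)$.

Let $h=2\sqrt\gamma\le1/2$, and let $\mathcal P'$ be uniform on $[1/2-h,1]$. It satisfies Assumption 3.8, because its CEI is half the distance to its left endpoint. Also $\mathcal P'\ge\mathcal P/(1+2h)$. On $B=[1/2,1]$, its gain function is at least $h^2/(1+2h)\ge2\gamma$. Lemma A.1 now gives
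$$
\mathbb E_{\mathcal P}\tau'\ge\frac{\log(1/\delta)}{\log(1+2h)}\ge\frac{\log(1/\delta)}{4\sqrt\gamma}=\tfrac12\log(1/\delta)\,\mathbb E\tau^*.\qquad∎
$$
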